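# Sharp Pruning Bounds for Empirical Bayesian MEG/EEG Source Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empirical Bayesian source imaging fits a nonnegative combination of covariance components to data from $d$ sensors and discards most of them. Wipf and Nagarajan bounded the number retained by $\mathrm{rank}(B)\,d$, where $B$ is the data matrix. For noisy recordings with at least $d$ time points this bound is $d^2$, however few sources are present. This paper improves it in two ways. First, for every data set and positive definite noise covariance, we determine the exact largest number of components needed at a local minimum. Second, for Gaussian data from the model with signal rank $s$, we show that maximum likelihood needs only $O(d(s+\log m))$ components with high probability, where $m$ is the total rank of the candidates. This holds for every lead field, noise level and number of time points, and its order is optimal. It extends to concave hyperpriors and misspecified sources through an explicit approximation term. For the correctly specified likelihood it covers all local minima once the number of time points exceeds a constant times $d(s+\log m)$.

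## I. Introduction

Source imaging with magnetoencephalography (MEG) or electroencephalography (EEG) starts from recordings $B\in\mathbb R^{d\times n}$, taken at $d$ sensors and $n$ time points, and from the model

$$B=LS+\mathcal E. \tag{1}$$

Here $L$ is the lead field, $S$ contains the unknown currents, and the columns of $\mathcal E$ are independent $\mathcal N(0,\Sigma_\epsilon)$ vectors. Hyperparameter MAP estimation ($\gamma$-MAP) gives the sources a Gaussian prior with covariance $\sum_i\gamma_iC_i$ and learns the weights $\gamma_i\ge0$ from $B$. The list of candidates $C_i$ may be very long, so the method relies on most weights vanishing.

The basic guarantee is Theorem 1 of Wipf and Nagarajan [13]: under concave, non-decreasing penalties, $\mathrm{rank}(B)\,d$ nonzero weights suffice at any local minimum. It extends the case $n=1$ from [14], and a bound of $nd$ is known for temporally correlated sources [16]. Accounting for symmetry, as in the support bounds of optimal design [10, Ch. 8], lowers the count to $rd-r(r-1)/2$ with $r=\mathrm{rank}(B)$. However, noise makes $r=\min(n,d)$. For $n\ge d$, even the lowered count is just the dimension of the space of symmetric matrices.

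More detailed results impose conditions on $L$. Khanna and Murthy [7] prove support recovery for a constrained estimator under conditions on the Khatri–Rao product of $L$ with itself. Xiao and Slock [15] describe large-system limits for $n=1$ and i.i.d. Gaussian $L$. Such assumptions are poorly suited to lead fields, whose neighboring columns are nearly parallel. The upper bounds below make no assumption on $L$.

Section II specifies the cost function and what is counted. Section III solves the worst-case problem exactly. Section IV gives the nearly linear bound for noisy data and shows that it is optimal. Section V summarizes, and the appendices contain the proofs of the theorems.

## II. Bayesian Modeling with Covariance Components

### A. The Model

Let $Q_i\triangleq LC_iL^T$ be finitely many nonzero positive semidefinite matrices, and assume $\Sigma_\epsilon\succ0$. With $C_b\triangleq n^{-1}BB^T$ and $\Sigma(\gamma)\triangleq\Sigma_\epsilon+\sum_i\gamma_iQ_i$, the $\gamma$-MAP cost is

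$$\mathcal L(\gamma)=F(\Sigma(\gamma))+\frac1n\sum_if_i(\gamma_i),\qquad F(\Sigma)\triangleq\mathrm{tr}(C_b\Sigma^{-1})+\log\det\Sigma. \tag{2}$$

Each $f_i:[0,\infty)\to\mathbb R$ is concave and non-decreasing, normalized by $f_i(0)=0$. The hyperprior is *flat* if all $f_i$ vanish. The cost is lower semicontinuous and coercive, so global minima exist.

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_F$ for its norm, and $\|\cdot\|$ for the operator norm. With $K\triangleq\Sigma^{-1}$, the gradient and Hessian form of $F$ are

$$G=K-KC_bK,\qquad H(\Delta)=\mathrm{tr}\left[K\Delta K\Delta K(2C_b-\Sigma)\right]. \tag{3}$$

An invertible change of sensor coordinates alters $\mathcal L$ only by a constant.

### B. Counting Active Components

Duplicated components can share a weight, so some convention is needed. Define

$$V(\gamma)\triangleq\mathrm{span}\{Q_i:\gamma_i>0\},\qquad k(\gamma)\triangleq\dim V(\gamma).$$

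Part (b) of the next lemma, which is the concavity argument of [13], [14], turns bounds on $k$ into sparsity bounds.

**Lemma 1:** *Let $\hat\gamma$ be a local minimum of (2).*

*(a) For each active $i$, $\langle G,Q_i\rangle\le0$, with equality if the hyperprior is flat. Also $H\ge0$ on $V(\hat\gamma)$.*

*(b) Some $\gamma$ with at most $k(\hat\gamma)$ nonzero entries has the same covariance and no larger cost. If the minimum is strict, $\hat\gamma$ itself has exactly $k(\hat\gamma)$ nonzero entries.*

*Proof:* (a) Vary only the active weights, and replace each $f_i$ by a supporting line at $\hat\gamma_i$, whose slope is nonnegative. The resulting smooth majorant has a local minimum at $\hat\gamma$. Its first- and second-order conditions give the claims.

(b) The weights supported on the active set with covariance $\Sigma(\hat\gamma)$ form a polytope. The concave penalty is minimized at a vertex, where the active components are linearly independent. Finally, if $\sum_i\xi_iQ_i=0$ is a nontrivial relation among the active components, one of $\hat\gamma\pm t\xi$ costs no more than $\hat\gamma$ for each small $t$. The minimum is then not strict. ∎

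The costs in (b) are equal for a flat hyperprior and at any global minimum.

## III. Analysis for Arbitrary Data

Zwiernik, Uhler and Richards [18] studied the region $\Sigma\prec2C_b$, in which (3) is positive definite. Outside this region, the number of nonnegative directions of $H$ limits $k$.

Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $\Sigma_\epsilon^{-1}C_b$, and set

$$P\triangleq\#\{(j,l):j\le l,\ \mu_j+\mu_l>1\}. \tag{4}$$

A flat hyperprior sometimes removes one more component. To say when, let $\phi(t)\triangleq(1-t)^2/|2t-1|$, with $\phi(1/2)=\infty$, and put

$$I_-\triangleq\{j:\mu_j\le\tfrac12\},\qquad I_+\triangleq\{j:\tfrac12<\mu_j\le1\},\qquad \alpha_\pm\triangleq\sum_{j\in I_\pm}\phi(\mu_j).$$

Let $\chi=1$ if $\mu_d\le1$ and $\alpha_-\le\alpha_+$, and let $\chi=0$ otherwise.

**Theorem 1:** *If $\mu_1\le1$, the only local minimum of (2) is $\gamma=0$. If $\mu_1>1$, every local minimum satisfies $k\le P$, and $k\le P-\chi$ when the hyperprior is flat.*

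*Both bounds are attained for every $C_b$ and $\Sigma_\epsilon$ with $\mu_1>1$. For some components and linear non-decreasing $f_i$, the global minimum is unique and has $P$ nonzero entries. For some components and the flat hyperprior, it is unique and has $P-\chi$ nonzero entries.*

Appendix A contains the proof. Since

$$P\le d\cdot\#\{j:\mu_j>\tfrac12\}\le\mathrm{rank}(B)\,d,$$

the bound of [13] follows. Unlike the rank, $P$ responds to the noise covariance, and it is non-increasing in $\Sigma_\epsilon$ in the semidefinite order. For example, take $d=200$, with five eigenvalues above one and the rest in $(0,1/2]$. Then $P=990$, whereas $\mathrm{rank}(B)\,d=40{,}000$.

## IV. Analysis for Noisy Data

### A. A Nearly Linear Bound

The extremal components in Theorem 1 are chosen with knowledge of $C_b$. In an experiment, the components are fixed before the noise is drawn, and this permits a much stronger conclusion.

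Suppose the columns of $B$ are independent $\mathcal N(0,\Sigma_0)$ vectors with $\Sigma_0\succeq\Sigma_\epsilon$. Put

$$s\triangleq\mathrm{rank}(\Sigma_0-\Sigma_\epsilon),\qquad m\triangleq\sum_i\mathrm{rank}(Q_i),$$

$$\delta\triangleq\min_{\gamma\ge0}\Big\{2n\,\mathrm{KL}\big[\mathcal N(0,\Sigma_0)\,\|\,\mathcal N(0,\Sigma(\gamma))\big]+\sum_if_i(\gamma_i)\Big\}. \tag{5}$$

For dipolar components $C_i=e_ie_i^T$, $m$ is the number of candidates and $s$ is at most the number of true sources. If the hyperprior is flat and $\Sigma_0$ belongs to the model, then $\delta=0$.

**Theorem 2:** *There is an absolute constant $c$ with the following property. Fix any lead field, components, penalties and $n\ge1$. For $x\ge1$, let $D\triangleq d(s+\log m+x)$. With probability at least $1-ce^{-x}$:*

*(a) every global minimum of (2) satisfies*

$$k(\hat\gamma)\le c\,(D+\delta); \tag{6}$$

*(b) if the hyperprior is flat, $\delta=0$ and $n\ge cD$, then every local minimum is global, and hence satisfies $k\le cD$.*

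With a flat hyperprior, a bounded number of uncorrelated dipoles on a grid of polynomial size therefore leads to $O(d\log d)$ components in place of $d^2$. No separation of sources or minimum source power is needed. If the dipoles instead have a nonsingular correlation matrix $R$, the data processing inequality gives $\delta\le-n\log\det R$.

The proof, in Appendix B, has two steps. The first writes ridge smoothers as averages of orthogonal projections, using an identity of Dereziński, Khanna and Mahoney [4]. This controls the noise uniformly over all $\gamma$. Nonnegativity acts as the regularizer here, as it does in nonnegative least squares [11].

The second step builds an injective map of the noise from the optimal value of (2). Apart from a controlled number of exceptions, each active component multiplies the Jacobian of this map by a fixed factor. Conservation of Gaussian probability then limits their number. This is an exponential form of the link between model size and divergence known for the lasso [2], [17]. Related uses of randomness to bound face dimensions and support sizes appear in [9] for convex cones and in [6] for reweighted mixture likelihoods. Those problems are convex, whereas (2) is not.

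### B. Optimality

Neither $ds$ nor $d\log m$ can be removed from (6), even for dipoles.

**Theorem 3:** *There is an absolute constant $c'>0$ such that the following holds whenever $d\ge2$, $0\le s\le d/2$ and $d^2\le m\le e^d$. Some model with at most $m$ dipolar components, a flat hyperprior, signal rank at most $s$ and $\delta=0$ satisfies*

$$\liminf_{n\to\infty}\mathbb E\|\hat\gamma\|_0\ge c'd(s+\log m),$$

*where $\hat\gamma$ is a sparsest global minimum and $\|\cdot\|_0$ counts nonzero entries.*

See Appendix C for the proof. Integrating the tail in Theorem 2 gives the matching upper bound on the expectation.

Some allowance for misspecification is also necessary. Take $\Sigma_\epsilon=I$ and $\Sigma_0=\mathrm{diag}(2,1,\dots,1)$ with $d\ge2$, and use the flat-hyperprior components that Theorem 1 supplies for $C_b=\Sigma_0$. There are $d(d+1)/2-1$ of them, and they are linearly independent. Global minima converge to the unique population minimum as $n\to\infty$, so all these components are eventually active. Yet $s=1$ and $m\le d^3$.

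## V. Discussion

The rank of the data does not govern pruning in $\gamma$-MAP once noise is present. The conclusions and their scope are as follows:

- For arbitrary data, the exact worst case is determined by the noise-whitened spectrum. The components used to attain it have full rank, and attainment by dipoles is not claimed.
- For Gaussian data from the model, the optimal order over all lead fields and sample sizes is $d(s+\log m)$, in the range of Theorem 3. The absolute constant has not been optimized.
- The probabilistic bound holds at global minima for every $n$. Whether it holds at all local minima without the extra conditions of Theorem 2(b) remains open.

## Appendix A: Derivation of the Exact Worst-Case Count

Choose coordinates with $\Sigma_\epsilon=I$. Call a pair $(j,l)$ *counted* if it appears in (4).

### 1) The bound $P$

Let $\hat\gamma\ne0$ be a local minimum. Put $X=\Sigma(\hat\gamma)-I$, and let $\mathcal R$ be its range, of dimension $r$. Every active $Q_i$ has range in $\mathcal R$. This subspace is invariant under $K$, and $\theta\triangleq\|K|_{\mathcal R}\|<1$.

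Let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of the compression of $K^{1/2}C_bK^{1/2}$ to $\mathcal R$. The min-max principle gives $\lambda_j\le\theta\mu_j$. For symmetric $\Delta$ with range in $\mathcal R$, express $\tilde\Delta=K^{1/2}\Delta K^{1/2}$ in the corresponding eigenbasis. Then

$$\langle G,\Delta\rangle=\sum_j(1-\lambda_j)\tilde\Delta_{jj},\qquad H(\Delta)=\sum_{j,l}(\lambda_j+\lambda_l-1)\tilde\Delta_{jl}^2. \tag{7}$$

Lemma 1 gives $\langle G,X\rangle\le0$, and $\tilde X$ is positive definite on $\mathcal R$. Hence $\lambda_1\ge1$, and so $\mu_1>1$.

Uncounted pairs have $\lambda_j+\lambda_l\le\theta<1$. They span a coordinate subspace $\mathcal V_-$ on which $H$ is negative definite. By Lemma 1, $V(\hat\gamma)\cap\mathcal V_-=\{0\}$. Thus $k$ is at most the number of counted pairs with $l\le r$, which is at most $P$.

### 2) The flat hyperprior

We use the following consequence of Cauchy–Schwarz. Suppose $2\lambda_j-1$ has one strict sign on an index set, and $a=\sum\phi(\lambda_j)>0$ over that set. If $\tilde z$ is diagonal and supported there, then

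$$\langle G,z\rangle^2\le a\,|H(z)|, \tag{8}$$

with equality for some $z$ satisfying $\langle G,z\rangle=1$. If instead some $\lambda_j=1/2$, a multiple of that diagonal coordinate has $\langle G,z\rangle=1$ and $H(z)=0$.

Suppose the hyperprior is flat, $\chi=1$ and $k=P$. Since $(1,d)$ is counted, $r=d$. Every counted pair must have $\lambda_j+\lambda_l\ge1$, since otherwise it could be added to $\mathcal V_-$. Moreover $V(\hat\gamma)\subseteq G^\perp$, and $G\ne0$ because $\lambda_d<1$.

If $I_-$ is empty, then $P=d(d+1)/2>\dim G^\perp$, a contradiction. Otherwise $\alpha_+\ge\alpha_-\ge1$, so $I_+$ is nonempty. The function $\phi$ increases on $[0,1/2)$ and strictly decreases on $(1/2,1]$. Hence $a_\pm\triangleq\sum_{I_\pm}\phi(\lambda_j)$ satisfy

$$a_-\le\alpha_-\le\alpha_+<a_+\le\infty.$$

Choose $z$ as above on $I_+$, with $\langle G,z\rangle=1$ and $H(z)=1/a_+$. For nonzero $\Delta\in\mathcal V_-$, the diagonal of $\tilde\Delta$ is supported on $I_-$, so (8) gives

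$$H(\Delta-\langle G,\Delta\rangle z)\le-(1-a_-/a_+)|H(\Delta)|<0.$$

Thus $G^\perp$ contains a negative definite subspace of dimension $\dim\mathcal V_-=d(d+1)/2-P$. This forces $k\le P-1$, again a contradiction.

### 3) Attainment

Take $C_b=\mathrm{diag}(\mu)$. Let $N=P$ in the linear case and $N=P-\chi$ in the flat case.

The unique minimizer of $F$ over $\Sigma\succeq I$ is $\Sigma_*=\mathrm{diag}(\max(\mu_j,1))$. Indeed, $F$ is strictly convex as a function of $K$, and for $K\preceq I$,

$$\langle C_b-\Sigma_*,K-\Sigma_*^{-1}\rangle=\sum_j(1-\mu_j)_+(1-K_{jj})\ge0.$$

*Choice of covariance.* For small $\eta>0$ and $\zeta\ge0$, let $\hat\Sigma=\mathrm{diag}(\sigma_j)$, where $\sigma_j=1+\eta$ if $\mu_j\le1$ and $\sigma_j=\mu_j/(1+\zeta)$ otherwise. Then $X=\hat\Sigma-I\succ0$, and (7) holds at $\hat\Sigma$ with $\lambda_j=\mu_j/\sigma_j$. In

$$\langle G,X\rangle=\sum_j(1-1/\sigma_j)(1-\lambda_j),$$

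the terms with $\mu_j\le1$ are positive and $O(\eta)$. The others sum to $-\beta\zeta+O(\zeta^2)$ for some $\beta>0$.

In the linear case take $\zeta=\sqrt\eta$, so that $\langle G,X\rangle<0$. In the flat case choose $\zeta=O(\eta)$ so that $\langle G,X\rangle=0$. This $\zeta$ is positive unless $\mu_d>1$, in which case $\zeta=0$ and $G=0$.

For small $\eta$, we have $H(X)>0$, and every counted pair has $\lambda_j+\lambda_l>1$. Hence $H$ is positive definite on a coordinate subspace $\mathcal V_+$ of dimension $P$.

*Choice of subspace.* We need an $N$-dimensional positive definite subspace $V'$, contained in $G^\perp$ in the flat case. In the linear case, or if $G=0$, use $\mathcal V_+$. In the flat case with $\chi=1$, use a subspace of $\mathcal V_+\cap G^\perp$.

In the remaining case $\alpha_->\alpha_+$. As $\eta\to0$,

$$a_-=\sum_{j\in I_-}\phi(\lambda_j)\to\alpha_-,\qquad a'=\sum_{j\notin I_-}\phi(\lambda_j)\to\alpha_+.$$

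Choose $z$ on $I_-$ with $\langle G,z\rangle=1$ and $H(z)=-1/a_-$. By (8), for nonzero $\Delta\in\mathcal V_+$ and small $\eta$,

$$H(\Delta-\langle G,\Delta\rangle z)\ge(1-a'/a_-)H(\Delta)>0.$$

These corrected matrices form $V'$.

*Choice of components.* Take an $(N-1)$-dimensional subspace of $V'$ that is $H$-orthogonal to $X$, and let $\Delta_1,\dots,\Delta_N$ span it and sum to zero. With $L=I$ and small $t>0$, set

$$Q_i=X+t\Delta_i,\qquad f_i(\gamma_i)=-n\langle G,Q_i\rangle\gamma_i.$$

The $Q_i$ are positive definite and linearly independent. Their span $V$ does not depend on $t$, and $H$ is positive definite on it. The $f_i$ vanish in the flat case and are increasing in the linear case. The cost is $\Phi(\Sigma)=F(\Sigma)-\langle G,\Sigma-I\rangle$, which has a strict local minimum on $I+V$ at $\hat\Sigma$.

As $\eta\to0$, the functions $a\mapsto\Phi(I+aX)$ on $[0,\infty)$ are uniformly coercive. They converge locally in $C^2$ to $F(I+a(\Sigma_*-I))$, which has a unique, nondegenerate minimum at $a=1$. Each is stationary at $a=1$, so this is also its unique minimum for small $\eta$.

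Fix such an $\eta$ and let $t\to0$. The globally optimal covariances stay bounded, because $\Phi(\Sigma)\ge\log\det\Sigma$ on the feasible set. Their limit points minimize $\Phi$ on the ray $I+aX$, so they converge to $\hat\Sigma$. Strict local minimality makes them equal to $\hat\Sigma$ for small $t$. The unique global minimum is then $\hat\gamma=(1/N,\dots,1/N)$. ∎

## Appendix B: Derivation of the Nearly Linear Bound

Below, $c$ denotes absolute constants that may change from line to line. Put $y=s+\log m+x$, so that $D=dy$, and let $c_0\ge1$ be a large absolute constant. If $n<c_0y$, Theorem 1 gives $k\le nd\le c_0D$, and part (b) is vacuous. We therefore assume $n\ge c_0y$.

Choose coordinates in which $\Sigma_0=I$ and $\Sigma_\epsilon$ is diagonal, with its last $d-s$ entries equal to one. Let $T$ index the first $s$ coordinates and $W$ the rest. Empty blocks are ignored. Let $Y$ and $Z$ be the $T$ and $W$ rows of the standard Gaussian matrix $B$, and put $E=BB^T-nI$.

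For any $\gamma$, write $\Sigma=\Sigma(\gamma)$ and $K=\Sigma^{-1}$. Since $K\preceq\Sigma_\epsilon^{-1}$, we have $K_{WW}\preceq I$. Define the positive semidefinite matrices

$$U=I-K_{WW},\qquad U'=I-(\Sigma_{WW})^{-1}.$$

### 1) Averages of projections

Factoring the $(Q_i)_{WW}$ gives fixed vectors $a_1,\dots,a_m$ such that $\Sigma_{WW}=I+\sum_lt_la_la_l^T$, with $t_l\ge0$ depending on $\gamma$. For $J\subseteq\{1,\dots,m\}$, let $\Pi_J$ be the orthogonal projection onto $\mathrm{span}\{a_l:l\in J\}$.

**Lemma 2** (*from* [4]): *There are probability weights $\pi_J$ with $U'=\sum_J\pi_J\Pi_J$ and $\sum_J\pi_J|J|=\mathrm{tr}\,U'$.*

*Proof:* Let $w_J$ be the Gram determinant of $\{\sqrt{t_l}\,a_l:l\in J\}$. By Cauchy–Binet, $\det\Sigma_{WW}=\sum_Jw_J$. Appending a vector $v$ gives

$$\det(\Sigma_{WW}+vv^T)=\sum_Jw_J\big[1+v^T(I-\Pi_J)v\big].$$

The left side also equals $\det\Sigma_{WW}\,[1+v^T(\Sigma_{WW})^{-1}v]$. Take $\pi_J=w_J/\det\Sigma_{WW}$. The trace formula follows because $w_J>0$ implies $\mathrm{tr}\,\Pi_J=|J|$. ∎

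### 2) Concentration

We use two standard inequalities [12, Secs. 2.8 and 4.6].

- For a fixed matrix $A$, Bernstein's inequality gives $\langle E,A\rangle\le c(\sqrt{nu}\,\|A\|_F+u\|A\|)$ with probability at least $1-2e^{-u}$.
- A standard Gaussian $q\times n$ matrix $\Gamma$ satisfies $\|\Gamma\Gamma^T-nI\|\le c(\sqrt{n(q+x)}+q+x)$ with probability at least $1-2e^{-x}$.

Let $\gamma^\circ$ attain (5), and put $K^\circ=\Sigma(\gamma^\circ)^{-1}$. With probability at least $1-ce^{-x}$, all of the following hold:

$$\langle E_{WW},\Pi_J\Pi_{J'}\rangle\le c\sqrt{ny}\,(|J|+|J'|)\quad\text{for all }J,J', \tag{9}$$

$$\|E_{TT}\|\le c\sqrt{ny},\qquad \|E\|\le c\big(\sqrt{n(d+x)}+d+x\big), \tag{10}$$

$$\|E_{WT}\|_F\le c\sqrt{nD},\qquad \langle E,K^\circ-I\rangle\le c\sqrt{nx}\,\|K^\circ-I\|_F. \tag{11}$$

For (9), take $u=(|J|+|J'|)(\log m+x)$ and use $y\le n$. There are at most $m^j/j!$ sets of size $j$, so the failure probabilities sum to at most $2(\exp(2e^{-x})-1)\le ce^{-x}$.

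The bounds (10) and the second bound in (11) are direct applications of the two inequalities. Together with $E\succeq-nI$, (10) gives

$$\|Y\|^2\le cn,\qquad \|Z\|^2\le c(n+d),\qquad E_{WW}\succeq-c\sqrt{n(d+x)}\,I. \tag{12}$$

For the first bound in (11), use $\|ZY^T\|_F\le\|Y\|\,\|Z\Pi_Y\|_F$, where $\Pi_Y$ projects onto the row space of $Y$. Given $Y$, the square of the last factor is chi-squared with $s(d-s)$ degrees of freedom. It is therefore at most $c(sd+x)$ with the required probability.

### 3) Estimates uniform in $\gamma$

Define

$$h(\kappa)=\frac{(\kappa-1)^2}{\max(1,\kappa)},\qquad \rho^2=\mathrm{tr}\,h(K).$$

The function $h$ is nonnegative and convex on $(0,\infty)$, and

$$h(\kappa)\le2(\kappa-1-\log\kappa),\qquad |\kappa-1|\le\sqrt{h(\kappa)}+h(\kappa). \tag{13}$$

Jensen's inequality in an eigenbasis of $K_{TT}$ gives $\mathrm{tr}\,h(K_{TT})\le\rho^2$.

**Lemma 3:** *On the event (9)–(11), every $\gamma\ge0$ satisfies*

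$$\|U\|_F^2+\|K_{WT}\|_F^2\le\rho^2,\qquad \|U'\|_F^2\le14\rho^2, \tag{14}$$

$$\langle E_{WW},U\rangle+2|\langle E_{WT},K_{WT}\rangle|\le c\sqrt{nD}\,\rho, \tag{15}$$

$$\langle E,I-K\rangle\le c\sqrt{nD}\,\rho+n\rho^2/4, \tag{16}$$

$$\|UZ-K_{WT}Y\|_F^2\le c(n\rho^2+D). \tag{17}$$

*Proof:* Write the spectral decomposition $K=\sum_j\kappa_jv_jv_j^T$. Since $K_{WW}\preceq I$, we have $\|(v_j)_W\|^2\le1/\max(1,\kappa_j)$. Hence

$$\|U\|_F^2+\|K_{WT}\|_F^2=\sum_j(\kappa_j-1)^2\|(v_j)_W\|^2\le\rho^2.$$

By block inversion, $U'=U+M$, where $M=K_{WT}K_{TT}^{-1}K_{TW}$ and $0\preceq M\preceq I$. In an eigenbasis of $K_{TT}$, with eigenvalues $\tau_j$, write $M=\sum_{j\le s}b_jb_j^T/\tau_j$, where the $b_j$ are the columns of $K_{WT}$.

Each summand has trace at most one. If $\tau_j<1/2$, that trace is at most $4h(\tau_j)$. Otherwise it is at most $2\|b_j\|^2$. Therefore

$$\|M\|_F^2\le\mathrm{tr}\,M\le\min(s,6\rho^2)\le\sqrt{6s}\,\rho,\qquad \mathrm{tr}\,U'\le4\sqrt d\,\rho. \tag{18}$$

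This proves the rest of (14).

Average (9) with the weights of Lemma 2, once with $J=J'$ and once with $J,J'$ independent. This gives

$$\max\{\langle E_{WW},U'\rangle,\langle E_{WW},U'^2\rangle\}\le c\sqrt{ny}\,\mathrm{tr}\,U'\le c\sqrt{nD}\,\rho. \tag{19}$$

By (12) and (18),

$$-\langle E_{WW},M\rangle\le c\sqrt{ns(d+x)}\,\rho\le c\sqrt{nD}\,\rho.$$

These bounds, with (11) and Cauchy–Schwarz for the $WT$ block, prove (15).

By (13), the nuclear norm of $I-K_{TT}$ is at most $\sqrt s\,\rho+\rho^2$. Thus

$$\langle E_{TT},I-K_{TT}\rangle\le c\sqrt{ny}\,(\sqrt s\,\rho+\rho^2).$$

Adding (15) and taking $c_0$ large proves (16).

Finally, (12), (14), (18) and (19) give

$$\|U'Z\|_F^2=n\|U'\|_F^2+\langle E_{WW},U'^2\rangle\le c(n\rho^2+D),$$

$$\|MZ\|_F^2\le c(n+d)\,\mathrm{tr}\,M\le c(n\rho^2+ds),\qquad \|K_{WT}Y\|_F^2\le cn\rho^2.$$

The triangle inequality yields (17). ∎

### 4) Location of global minima

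Let $\ell(K)=\mathrm{tr}\,K-d-\log\det K$, which is twice the divergence in (5). Then $\rho^2\le2\ell(K)$ by (13), and

$$n[\mathcal L(\gamma)-F(I)]=n\ell(K)-\langle E,I-K\rangle+\sum_if_i(\gamma_i). \tag{20}$$

At $\gamma^\circ$, (13) gives $\|K^\circ-I\|_F\le\rho^\circ+(\rho^\circ)^2$, and $n(\rho^\circ)^2\le2\delta$. By (11) and $x\le n$, the value of (20) there is at most $c(\delta+x)$. At a global minimum, (16) therefore gives

$$n\rho^2/2\le c\sqrt{nD}\,\rho+n\rho^2/4+c(\delta+x).$$

Consequently,

$$n\rho^2\le c(D+\delta). \tag{21}$$

### 5) A change of variables

Part (a) is trivial if $s=d$, so let $s<d$. Fix $Y$ and define, for all $Z$,

$$\Psi(Z)=\max_{\gamma\ge0}\Big\{\|Z\|_F^2-\frac n2\mathcal L(\gamma;Y,Z)\Big\}.$$

For each $\gamma$, the expression in braces is quadratic in $Z$. Its Hessian is the operator $\mathcal H_0:\Xi\mapsto(I+U)\Xi$, and $I\preceq\mathcal H_0\preceq2I$. Thus $\Psi$ is finite and strongly convex.

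By Alexandrov's theorem, $\Psi$ has a second-order Taylor expansion almost everywhere. Its gradient is injective where defined, and the change of variables formula for convex gradients [8, Sec. 4] gives

$$\int p(\nabla\Psi)\det\nabla^2\Psi\le\int p$$

for every nonnegative measurable $p$. Take $p$ to be the standard Gaussian density. Then

$$\mathbb E\Big[\det\nabla^2\Psi\;e^{(\|Z\|_F^2-\|\nabla\Psi\|_F^2)/2}\,\Big|\,Y\Big]\le1.$$

By Markov's inequality, with probability at least $1-e^{-x}$ the expansion exists at $Z$ and

$$\log\det\nabla^2\Psi\le\tfrac12\big(\|\nabla\Psi\|_F^2-\|Z\|_F^2\big)+x. \tag{22}$$

Work on the intersection of this event with (9)–(11), and let $\hat\gamma$ be any global minimum. Its quadratic touches $\Psi$ from below at $Z$. Hence

$$\nabla\Psi=Z+UZ-K_{WT}Y,\qquad \nabla^2\Psi=\mathcal H_0+\mathcal H_1,\qquad \mathcal H_1\succeq0.$$

Since

$$\langle Z,UZ-K_{WT}Y\rangle=n\,\mathrm{tr}\,U+\langle E_{WW},U\rangle-\langle E_{WT},K_{WT}\rangle,$$

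inequalities (15), (17) and (22) yield

$$\log\det\nabla^2\Psi\le n\,\mathrm{tr}\,U+c(n\rho^2+D). \tag{23}$$

### 6) Contribution of the active components

Let $\Delta=\sum_i\xi_iQ_i\in V(\hat\gamma)$, with $\xi$ supported on the active set, and put $\Theta=K\Delta KB$. For small $t$ of either sign, use $\hat\gamma+t\xi$ as a competitor in $\Psi(Z+t\Xi)$.

Bound the log-determinant and the penalties above by their supporting lines at $t=0$. This gives a smooth lower bound on $\Psi(Z+t\Xi)$ that is exact at $t=0$. Expand

$$(\Sigma+t\Delta)^{-1}=K-tK\Delta K+t^2K\Delta K\Delta K+O(t^3).$$

The first-order terms of the two sides must agree. Comparing second-order terms gives, for all $\Xi$,

$$\langle\Xi,\mathcal H_1\Xi\rangle\ge2\langle\Xi,\Theta_W\rangle-\langle\Theta,\Sigma\Theta\rangle, \tag{24}$$

where $\Theta_T$ and $\Theta_W$ denote the row blocks of $\Theta$.

The map $\Delta\mapsto\Theta$ is injective on $V(\hat\gamma)$. Indeed, if $\Theta=0$, then (3) gives $H(\Delta)=-\|K^{1/2}\Delta K^{1/2}\|_F^2$, and Lemma 1 forces $\Delta=0$.

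Now impose two sets of linear conditions on $\Delta$.

- Require $\Theta_T=0$. The rows of $\Theta$ lie in the row space of $B$, so this costs at most $sd$ dimensions.
- Require the columns of $\Theta_W$ to be orthogonal to the eigenvectors of $\Sigma_{WW}$ with eigenvalue above two. There are at most $4\|U'\|_F^2\le56\rho^2$ such eigenvalues, so this costs at most $56n\rho^2$ dimensions.

Under these conditions $\langle\Theta,\Sigma\Theta\rangle\le2\|\Theta_W\|_F^2$. Taking $\Xi=2\Theta_W$ in (24) gives

$$\langle\Xi,\mathcal H_1\Xi\rangle\ge\tfrac12\|\Xi\|_F^2\ge\tfrac14\langle\Xi,\mathcal H_0\Xi\rangle$$

on a subspace of dimension at least $k'=k(\hat\gamma)-sd-56n\rho^2$.

By the min-max principle, at least $k'$ eigenvalues of the positive semidefinite operator $\mathcal H_0^{-1/2}\mathcal H_1\mathcal H_0^{-1/2}$ are at least $1/4$. Using $\log(1+u)\ge u-u^2/2$ for $u\ge0$, we obtain

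$$\log\det\nabla^2\Psi\ge n\log\det(I+U)+k'\log\tfrac54\ge n\,\mathrm{tr}\,U-\tfrac12n\rho^2+k'\log\tfrac54.$$

The term $n\,\mathrm{tr}\,U$ cancels against (23). Hence $k(\hat\gamma)\le c(n\rho^2+D)$, and (21) proves part (a).

### 7) Local minima

This step perturbs the unimodality property noted in [13] for sample covariances that lie in the model. Under the assumptions of (b), $\Sigma(\gamma^\circ)=I$, and (10) gives $\|E\|\le n/4$.

At any local minimum, the derivative toward $\gamma^\circ$ is nonnegative. Therefore

$$0\le n\langle G,I-\Sigma\rangle=-n\|I-K\|_F^2+\langle E,I-K\rangle-\langle E,(I-K)^2\rangle.$$

Since $\rho\le\|I-K\|_F$, inequality (16) implies

$$\|I-K\|_F\le c\sqrt{D/n}. \tag{25}$$

For large enough $n/D$, the right side is at most $1/4$. Thus $\Sigma\preceq\frac43I\prec2C_b$ at every local minimum.

By (3), $F$ is strictly convex on the convex set $0\prec\Sigma\prec2C_b$. Joining any local minimum to a global one by a segment shows that they have the same covariance and cost. ∎

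## Appendix C: Derivation of the Matching Lower Bound

### 1) Reduction to a cone

Both examples below have $\Sigma_0=I=\Sigma(\gamma^\circ)$. Consider the polyhedral cone

$$\mathcal K=\mathrm{cone}\{Q_i\}+\mathrm{span}\{Q_i:\gamma_i^\circ>0\}.$$

Let $g$ be standard Gaussian in the space of symmetric matrices with the trace inner product, and let $\Pi_{\mathcal K}g$ be its projection onto $\mathcal K$.

We follow Chernoff's limiting argument [3]. By (25), $\hat\Delta=\sqrt n(\Sigma(\hat\gamma)-I)$ is bounded in probability. Uniformly on bounded sets,

$$n[F(I+\Delta/\sqrt n)-F(I)]=\tfrac12\|\Delta\|_F^2-\langle E/\sqrt n,\Delta\rangle+o_P(1).$$

On each bounded set, the feasible $\Delta$ eventually coincide with $\mathcal K$. Also $E/\sqrt n$ converges in law to $\sqrt2g$. Hence $\hat\Delta$ converges in law to $\sqrt2\,\Pi_{\mathcal K}g$.

Let $\nu(\Delta)$ be the smallest number of components whose span contains $\Delta$. It is lower semicontinuous, and $\nu(\hat\Delta)\le\|\hat\gamma\|_0+\|\gamma^\circ\|_0$.

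When $\Pi_{\mathcal K}g$ lies in the relative interior of a face, it equals the projection of $g$ onto the span of that face. Almost surely it avoids each of the finitely many lower-dimensional subspaces spanned by components. Thus $\nu(\Pi_{\mathcal K}g)$ is at least the dimension of the face.

For a polyhedral cone, the expected dimension of this face equals $\mathbb E\|\Pi_{\mathcal K}g\|_F^2$ [1]. The portmanteau theorem now gives

$$\liminf_n\mathbb E\|\hat\gamma\|_0\ge\mathbb E\|\Pi_{\mathcal K}g\|_F^2-\|\gamma^\circ\|_0. \tag{26}$$

### 2) The term $ds$

Let $s\ge1$. Use the lead-field columns $e_j$ and $e_j\pm\eta e_l$ for $j\le s<l$. There are $s+2s(d-s)\le d^2$ of them. Give each $e_j$ true weight $1/2$, and take $\Sigma_\epsilon=I-\frac12\sum_{j\le s}e_je_j^T$.

The cone contains $\pm e_je_j^T$ and $\pm(e_je_l^T+e_le_j^T)+\eta e_le_l^T$. As $\eta\to0$, it therefore approximates every point of a fixed subspace of dimension $s+s(d-s)$.

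Since $\|\Pi_{\mathcal K}g\|_F^2=\|g\|_F^2-\mathrm{dist}(g,\mathcal K)^2$, Fatou's lemma gives

$$\liminf_{\eta\to0}\mathbb E\|\Pi_{\mathcal K}g\|_F^2\ge s+s(d-s).$$

For small fixed $\eta$, the right side of (26) is at least $sd/4$.

### 3) The term $d\log m$

Take $\Sigma_\epsilon=I$, $\gamma^\circ=0$ and

$$b=\min\{d,\ 2+\lfloor\log_2(m/d)\rfloor\}\ge\max\{2,\tfrac12\log m\}.$$

Choose $\lfloor d/b\rfloor$ disjoint blocks of $b$ sensors. As columns, use all $\pm1$ vectors supported on one block, up to overall sign. There are at most $d2^{b-2}\le m$ of them.

Within a block, let $\Omega$ have zero diagonal and off-diagonal entries $\mathrm{sign}(g_{jl})$. Put $t=1/\|\Omega\|\le(b-1)^{-1/2}$, so that $I+t\Omega$ is a correlation matrix. We apply Gaussian sign rounding as in [5]. For $\omega\sim\mathcal N(0,I+t\Omega)$,

$$\mathbb E_\omega\big[\mathrm{sign}(\omega)\,\mathrm{sign}(\omega)^T\big]=I+\tfrac2\pi\arcsin(t)\,\Omega.$$

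This block lies in $\mathcal K$, and its squared Frobenius norm is at most $2b$.

The magnitudes of the $g_{jl}$ are independent of their signs, and $\mathbb E\|\Omega\|\le c\sqrt b$ [12, Sec. 4.4]. Hence the expected inner product of the block with $g$ is at least

$$\tfrac2\pi\,\mathbb E[t]\,b(b-1)\,\mathbb E|g_{12}|\ge b^{3/2}/c.$$

Summing the blocks gives $X\in\mathcal K$ with $\|X\|_F^2\le2d$ and $\mathbb E\langle g,X\rangle\ge d\sqrt b/c$. Since $\|\Pi_{\mathcal K}g\|_F\ge\langle g,X\rangle/\sqrt{2d}$, Jensen's inequality shows that the right side of (26) is at least $db/c$.

Choosing the better of the two examples proves Theorem 3. ∎
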